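# Linear separation and diagonal scaling in Õ(N + √N/ρ) Perceptron-sized steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be the Gram matrix of $N$ vectors of norm at most one, separable with margin $\rho>0$. The minimizer $v^*$ of $\frac12v^TGv-\sum_i\ln v_i$ gives both a separating hyperplane and the diagonal scaling of $G$ to unit row sums. We show that a randomized variant of the kernel Perceptron computes it to high accuracy in $\tilde O(N+\|v^*\|_1)\le\tilde O(N+\sqrt N/\rho)$ expected steps. A step reads one column of $G$ and performs $O(N)$ exact arithmetic operations, and only $O(N)$ numbers are stored. The same method minimizes $p^TGp$ over the simplex, with no margin assumption, to accuracy $\varepsilon$ in $\tilde O(N+\sqrt{N/\varepsilon})$ expected steps.

## 1 Introduction

Let $A$ have $N$ rows of norm at most one, and put $G=AA^T$. Linear separation asks for $x$ with $Ax>0$. Its difficulty is measured by the margin
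$$\rho=\max_{\|x\|\le1}\min_i\,(Ax)_i .$$
The paper [1] solves it by damped Newton descent on
$$F(v)=\tfrac12v^TGv-\sum_i\ln v_i ,$$
whose minimizer satisfies $v_i^*(Gv^*)_i=1$, so that $x=A^Tv^*$ separates. Each Newton step inverts an $N\times N$ matrix.

The proof in [1] also contains two cheaper ingredients: a move that lowers $F$ by changing one coordinate, and a bound on $\sum_iv_i$. Both resemble the Perceptron, whose number of steps is the $\ell_1$ norm of its output. This suggests a question: **how many Perceptron-sized steps does it take to minimize $F$?**

Here a *step* reads one column of $G$ and performs $O(N)$ arithmetic operations. The matrix $A$ is not available, as is usual with kernels. Plain coordinate descent can need order $\|v^*\|_2^2$ steps (Appendix A). We show that $N+\|v^*\|_1$ steps suffice, up to logarithms.

**Earlier work on separation.** Without logarithms, the best bounds I know in this model with $O(N)$ memory are as follows.

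| Method | Steps | At $\rho=N^{-2/3}$ |
|---|---|---|
| Perceptron [2] | $1/\rho^2$ | $N^{4/3}$ |
| Smoothed kernel Perceptron [3] | $N/\rho$ | $N^{5/3}$ |
| Ball acceleration [4], run with kernels | $N\rho^{-2/3}+\sqrt N/\rho$ | $N^{13/9}$ |
| This paper | $N+\sqrt N/\rho$ | $N^{7/6}$ |

The new bound is the smallest when $N^{-3/2}\ll\rho\ll N^{-1/2}$. Methods based on $\tilde O(\rho^{-2/3})$ matrix-vector products (see [5] and its references) pay $N$ steps per product. Interior point methods reach time $N^{\omega+o(1)}$ up to logarithms [6], where $\omega$ is the matrix multiplication exponent. They use quadratic memory, and their time bound is larger than ours when $\rho\gg N^{3/2-\omega}$.

If an explicit factor $A$ with $O(N)$ columns is given, time $\tilde O(N^2+N^{3/2}/\rho)$ is already known for separation [7]; see [8] for a related geometric problem. These methods sample columns of $A$. We do not improve on them in that setting.

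**Earlier work on $F$.** Computing $v^*$ is the positive semidefinite scaling problem of Khachiyan and Kalantari, who solve it with $\tilde O(\sqrt N)$ Newton steps [9]. It is also the risk parity problem, for which Newton's method [10] and cyclic coordinate descent [11] are used. Nearly linear time is known for entrywise nonnegative matrices with well-conditioned scalings [12].

For general signs, accelerated coordinate descent [13] pays $\tilde O(N+N\max_iv_i^*)$ steps, given a tight bound on the maximum. This can be $N^{3/2}$ even if $G$ is well conditioned, where our bound is $\tilde O(N)$. Nonuniform sampling [14] could replace the maximum by the average, but it would require knowing every $v_i^*$ up to a constant factor.

**Sources of the method.** Our momentum step has the form of the randomized primal-dual step of Lan and Zhou [15], with the square-root sampling rule of [14] evaluated at the current point. Jiang, Kyng and Zöcklein [6] also exploit an $\ell_1$ bound through state-dependent sampling. They treat a different fixed-point equation, with a number of steps quadratic in that bound.

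Two additions make an accelerated rate hold globally here. A vanishing entropy-like term keeps the $\ell_1$ norm of the iterate small. Relaxation steps in the sense of [16] prevent any coordinate from more than doubling at once.

**Facts used:**

1. By the minimax theorem, $\rho^2=\min p^TGp$ over the simplex $\{p\ge0,\ \mathbf 1^Tp=1\}$.
2. If $x^\circ$ is the point of least norm in a closed convex set, then $x^\circ\cdot(x-x^\circ)\ge0$ for all $x$ in the set.
3. (Ville's inequality.) A nonnegative supermartingale started at or below $\Lambda>0$ stays below $4\Lambda$ forever with probability at least $3/4$.

**Theorem 1.** *Let $G=AA^T$ have diagonal entries at most one and margin $\rho>0$. Let $0<\eta\le\frac12$ and $U=N+\|v^*\|_1$. A randomized algorithm that knows neither $\rho$ nor $U$, and stores $O(N)$ numbers, returns $z>0$ with*
$$|z_i(Gz)_i-1|\le\eta\quad\text{for all }i$$
*in $O(U\log U\,\log(U/\eta))$ expected steps. In particular $AA^Tz>0$ and $F(z)-F(v^*)\le N\eta^2$. Moreover $U\le N+\sqrt N/\rho$.*

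If $G$ has least eigenvalue $\lambda>0$, then $\rho^2\ge\lambda/N$ and the time is $\tilde O(N^2/\sqrt\lambda)$. This is what accelerated coordinate descent pays for a single linear system in $G$ [17]. For constant $\lambda$, it is nearly linear in the size of the input.

**Theorem 2.** *Let $G=AA^T$ have diagonal entries at most one, and let $0<\varepsilon\le\frac12$. A randomized algorithm storing $O(N)$ numbers returns $p$ in the simplex with*
$$p^TGp-\min_i\,(Gp)_i\le\varepsilon$$
*in $O\big((N+\sqrt{N/\varepsilon})\log^3(N/\varepsilon)\big)$ expected steps. If $\rho>0$ and $0<\delta\le\frac12$, it finds a separator of margin at least $(1-\delta)\rho$ in $\tilde O\big(N+\sqrt N/(\rho\sqrt\delta)\big)$ expected steps.*

By convexity, this $p$ minimizes $p^TGp$ to within $2\varepsilon$. For that accuracy, Frank–Wolfe uses $O(1/\varepsilon)$ steps [18], and Nesterov's method uses $\tilde O(N/\sqrt\varepsilon)$ steps [19].

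## 2 Proof

### 2.1 The minimum

To treat both theorems together, fix $\beta\ge0$, assume $\rho>0$, and consider $F(v)-\beta\mathbf 1^Tv$. By Fact 1,
$$v^TGv\ge\rho^2\|v\|_1^2\qquad(v\ge0).\tag{1}$$
So this strictly convex function has a unique minimizer $v^*>0$, characterized by
$$(Gv^*)_i-\beta=1/v_i^* .\tag{2}$$
Put $U=N+\|v^*\|_1$. Since $|G_{ij}|\le1$, equation (2) gives
$$N+\beta\le U,\qquad 1/v_i^*\le\|v^*\|_1,\qquad U\ge2.\tag{3}$$
When $\beta=0$, (2) also gives $v^{*T}Gv^*=N$. Then (1) yields $\|v^*\|_1\le\sqrt N/\rho$, as in [1].

### 2.2 The algorithm

Define a piecewise rational substitute for the logarithm by
$$\varphi(t)=0\ \text{ on }(0,1],\qquad \varphi(t)=j+2-\frac{2^{j+1}}t\ \text{ on }[2^j,2^{j+1}],\quad j=0,1,\dots$$
It is continuous and nondecreasing. For $t\ge1$ it satisfies $\varphi(2t)=\varphi(t)+1$ and $\varphi(t)\le1+\log_2t$.

The state consists of $w\in\mathbb R^N$, a positive vector $z$, and a number $\mu\in(0,1]$. Start from $w=w_0$, $z=\mathbf 1$, $\mu=1$. Stop and return $z$ as soon as
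$$|z_i((Gz)_i-\beta)-1|\le\eta\quad\text{for all }i.\tag{4}$$
Until then, perform one of the following steps.

**Perceptron step.** If some $i$ has $(Gw)_i-\beta<-\frac12$, add $\frac12$ to $w_i$ for one such $i$.

**Momentum step.** Otherwise put
$$r_i=2\Big(1+z_i+\frac\beta N\Big),\qquad \tau=\frac1{\sum_ir_i},\qquad \mu'=(1-\tau)\mu,$$
$$y=\frac{w+\tau z}{1+\tau},\qquad g_i=(Gy)_i-\beta-\frac1{z_i}.$$
The function $h(t)=\mu'\varphi(t)-1/t$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Define $\zeta_i$ by
$$h(\zeta_i)=h(z_i)-g_i/r_i .\tag{5}$$
Draw one index $i$ with probability $\tau r_i$, compute only that $\zeta_i$, and set
$$w'=y+\frac{\zeta_i-z_i}{r_i}\,e_i,\qquad z'=z+(\zeta_i-z_i)\,e_i ,$$
where $e_i$ is the $i$-th unit vector. The new state is $(w',z',\mu')$.

### 2.3 Potential and lemmas

For $a,b>0$, define the nonnegative quantities
$$d(a,b)=\frac ab-1-\ln\frac ab,\qquad k(a,b)=\int_b^a(\varphi(t)-\varphi(b))\,dt .$$

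**Lemma 1.** *For $a,b,c>0$ and $B=d+\mu'k$:*

1. $d(a,b)\ge(a-b)^2/(2\max(a,b)^2)$;
2. $(c-a)(1/b-1/a)=d(c,b)-d(c,a)-d(a,b)$;
3. $B(a,c)-B(a,b)=(h(c)-h(b))(c-a)-B(c,b)$;
4. $b\le2+4a+4k(a,b)$.

*Proof.* Item 1 is Taylor's formula for $-\ln$. Item 2 follows by expanding both sides. Item 3 follows from $B(a,b)=\int_b^a(h(t)-h(b))\,dt$.

For item 4 we may assume $b\ge\max(2,4a)$. Then $\varphi(b)-\varphi(t)\ge1$ for $t\le b/2$, so
$$k(a,b)=\int_a^b(\varphi(b)-\varphi(t))\,dt\ge\int_{b/4}^{b/2}dt=b/4.\qquad\blacksquare$$

The next lemma is the reason for the Perceptron steps.

**Lemma 2.** *In a momentum step, every $i$ satisfies $\zeta_i\le2z_i$ and*
$$\frac{(\zeta_i-z_i)^2}{2r_i}\le(r_i-1)\,d(\zeta_i,z_i).\tag{6}$$

*Proof.* No Perceptron step applies, so $(Gw)_i-\beta\ge-\frac12$. Since $1/\tau=2(N+\|z\|_1+\beta)$, we also have
$$\tau((Gz)_i-\beta)\ge-\tau(\|z\|_1+\beta)\ge-\tfrac12 .$$
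Hence $(Gy)_i-\beta\ge-1$. If $\zeta_i>z_i$, then (5) and the monotonicity of $\varphi$ give
$$\frac1{z_i}-\frac1{\zeta_i}\le-\frac{g_i}{r_i}\le\frac{1+1/z_i}{2(1+z_i)}=\frac1{2z_i}.$$
Thus $\zeta_i\le2z_i$ in all cases. Lemma 1.1 now gives $d(\zeta_i,z_i)\ge(\zeta_i-z_i)^2/(8z_i^2)$. Since $r_i(r_i-1)\ge4z_i^2$, (6) follows. ∎

Write $\|u\|_G^2=u^TGu$, and put
$$Q(w)=\tfrac12\|w-v^*\|_G^2,\qquad D(z)=\sum_id(v_i^*,z_i),\qquad K(z)=\sum_ik(v_i^*,z_i).$$
The potential is
$$\Psi=\frac{Q(w)+D(z)}\mu+K(z).$$
A bound on its first term forces convergence as $\mu$ decreases. A bound on its second term limits $\|z\|_1$, and so keeps $\mu$ decreasing quickly.

**Lemma 3.** *A Perceptron step lowers $\Psi$ by at least $1/8$. A momentum step does not increase $\Psi$ in conditional expectation.*

*Proof.* In a Perceptron step, (2) gives $(G(w-v^*))_i<-\frac12$. So $Q$ changes by
$$\tfrac12(G(w-v^*))_i+\tfrac18G_{ii}\le-\tfrac18 .$$
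The other terms do not change, and $\mu\le1$.

Now consider a momentum step, and put $s=G(y-v^*)$. By (2),
$$s_i-g_i=1/z_i-1/v_i^* .\tag{7}$$

*The move from $w$ to $y$.* Since $w-y=\tau(y-z)$,
$$Q(w)=Q(y)+\tau(y-z)^Ts+\tfrac12\|w-y\|_G^2 .$$
Also $(y-z)^Ts=2Q(y)-(z-v^*)^Ts$. Therefore
$$Q(y)=Q(w)-2\tau Q(y)-\tfrac12\|w-y\|_G^2+\tau(z-v^*)^Ts .$$
Using $Q(w)\le2Q(y)+\|w-y\|_G^2$ and $\tau\le\frac12$, we get
$$Q(y)\le(1-\tau)Q(w)+\tau(z-v^*)^Ts.\tag{8}$$

*The random move.* Suppose $i$ is drawn. Since $G_{ii}\le1$,
$$Q(w')\le Q(y)+\frac{(\zeta_i-z_i)s_i}{r_i}+\frac{(\zeta_i-z_i)^2}{2r_i^2}.\tag{9}$$
By Lemma 1.3, equation (5) and $B\ge d$,
$$D(z')+\mu'K(z')\le D(z)+\mu'K(z)-\frac{g_i(\zeta_i-v_i^*)}{r_i}-d(\zeta_i,z_i).\tag{10}$$

*Averaging.* Add (9) and (10), average with weights $\tau r_i$, and insert (8). This gives
$$\mathbb E\,[Q(w')+D(z')+\mu'K(z')]\le(1-\tau)Q(w)+D(z)+\mu'K(z)+\tau\sum_iT_i ,$$
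where
$$T_i=(\zeta_i-v_i^*)(s_i-g_i)+\frac{(\zeta_i-z_i)^2}{2r_i}-r_i\,d(\zeta_i,z_i).$$
By (7) and Lemma 1.2, the first term of $T_i$ is at most $d(\zeta_i,z_i)-d(v_i^*,z_i)$. Then (6) gives $T_i\le-d(v_i^*,z_i)$. Hence
$$\mathbb E\,[Q(w')+D(z')+\mu'K(z')]\le(1-\tau)(Q(w)+D(z))+\mu'K(z).$$
The number $\mu'=(1-\tau)\mu$ does not depend on the index drawn. Dividing by it proves the claim. ∎

### 2.4 Complexity

**Proposition 4.** *Suppose $Q(w_0)\le9N$. Run the algorithm repeatedly from its initial state, with step budgets $N,2N,4N,\dots$, until a run satisfies (4). The expected total number of steps is $O(U\log U\log(U/\eta))$.*

*Proof.* By (3), $d(v_i^*,1)\le v_i^*+\ln U$. Also $k(v_i^*,1)\le v_i^*(1+\log_2U)$. So, with $\Psi_0$ the initial potential,
$$\Lambda:=U+\Psi_0=O(U\log U).$$

Consider a run without a budget, and let $P$ count its Perceptron steps so far. By Lemma 3, $\Psi+P/8$ is a nonnegative supermartingale. By Fact 3, it stays below $4\Lambda$ with probability at least $3/4$. Assume that it does.

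Then $P\le32\Lambda$ and $K(z)\le4\Lambda$ throughout. Lemma 1.4 gives
$$\|z\|_1\le4U+4K(z)\le20\Lambda .$$
With (3), this yields $1/\tau\le42\Lambda$. After $m$ momentum steps we therefore have
$$D(z)\le4\Lambda\mu\le4\Lambda\,e^{-m/(42\Lambda)}.\tag{11}$$

Put $\theta=\eta/(3U^2)$. We claim that $D(z)\le\theta^2/8$ implies (4). Lemma 1.1 gives $|z_i-v_i^*|\le\frac\theta2\max(z_i,v_i^*)$. So $z_i\le2v_i^*$ and $|z_i-v_i^*|\le\theta v_i^*$. By (2),
$$|z_i((Gz)_i-\beta)-1|=\Big|z_i(G(z-v^*))_i+\frac{z_i}{v_i^*}-1\Big|\le2\theta U^2+\theta\le\eta .$$

By (11), a run thus stops within $T=O(\Lambda\log(\Lambda/\eta))$ steps with probability at least $3/4$. The budgets below $T$ sum to $O(T)$. Each later budget is twice the previous one and fails with probability at most $1/4$, so their expected total is also $O(T)$. ∎

**Proof of Theorem 1.** Take $\beta=0$ and $w_0=0$. Then $Q(w_0)=N/2$, and Proposition 4 applies. The bound on $U$ was shown in Section 2.1. The cost of a step and the memory are checked in Section 3.

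For the value of $F$, put $s=Gz>0$. Every $v>0$ satisfies
$$F(v)\ge s^Tv-\tfrac12z^TGz-\sum_i\ln v_i\ge N+\sum_i\ln s_i-\tfrac12z^TGz .$$
Hence $F(z)-F(v^*)\le\sum_id(z_is_i,1)\le N\eta^2$. ∎

### 2.5 The maximum margin

**Proof of Theorem 2.** Put $\hat A=[A,\mathbf 1]/\sqrt2$, with Gram matrix $\hat G=(G+\mathbf 1\mathbf 1^T)/2$. Its rows have norm at most one. The vector $(0,\sqrt2)$ solves $\hat Ax\ge\mathbf 1$. So $\hat A$ has positive margin, and the least-norm solution $x^\circ$ of this system has $\|x^\circ\|\le\sqrt2$.

Let $\beta>0$, and consider any $z>0$ with
$$0<z_i((\hat Gz)_i-\beta)\le2\quad\text{for all }i.\tag{12}$$
This covers both the exact minimizer for $(\hat G,\beta)$ and the output of the algorithm with $\eta=\frac12$.

Put $x=\hat A^Tz$. Then
$$\|x\|^2\le\beta\|z\|_1+2N,\qquad x\cdot x^\circ\ge\|z\|_1 .$$
Also $\hat Ax\ge\beta\mathbf 1$, so Fact 2 gives $\beta x^\circ\cdot(x-\beta x^\circ)\ge0$. Consequently
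$$\|x-\beta x^\circ\|^2\le x\cdot(x-\beta x^\circ)\le2N.\tag{13}$$
Since the entries of $\hat G$ are at most one, we also get
$$\beta<\|z\|_1\le x\cdot x^\circ\le2\beta+2\sqrt N.\tag{14}$$

Run Proposition 4 on $\hat G$ with $\eta=\frac12$, for $\beta=1,2,4,\dots$ in turn.

- In the first stage take $w_0=0$. By (13), $Q(w_0)\le\frac12(\sqrt2+\sqrt{2N})^2\le4N$.
- In each later stage take $w_0$ equal to twice the previous output. Applying (13) to that output and to the new minimizer gives $Q(w_0)\le\frac12(3\sqrt{2N})^2=9N$.

By (14), the stage with parameter $\beta$ has $U=O(N+\beta)$.

For the output $z$ of a stage, put $p=z/\|z\|_1$. By (12) and (14),
$$p^TGp-\min_i(Gp)_i=2\Big(p^T\hat Gp-\min_i(\hat Gp)_i\Big)\le\frac{4N}{\|z\|_1^2}\le\frac{4N}{\beta^2}.$$
This is at most $\varepsilon$ once $\beta\ge2\sqrt{N/\varepsilon}$. Summing over the $O(\log(N/\varepsilon))$ stages proves the first claim.

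For the second, stop as soon as $\min_i(Gp)_i\ge(1-\delta)\,p^TGp$. Since $p^TGp\ge\rho^2$, this happens no later than the stage for $\varepsilon=\delta\rho^2$. The vector $A^Tp$ then has margin at least $(1-\delta)\sqrt{p^TGp}\ge(1-\delta)\rho$. ∎

## 3 Arithmetic considerations

We count exact arithmetic operations, comparisons and uniform random draws at unit cost. Rounding errors and bit complexity are not analyzed.

**Dense matrices.** Store $w$, $z$, $Gw$ and $Gz$. Their initial values cost $N$ columns, once per call to Proposition 4. The vector $Gy$ is a combination of $Gw$ and $Gz$. After that, either kind of step needs only column $i$ of $G$. The tests and the sampling take $O(N)$ operations.

**The scalar equation.** On each piece of $\varphi$, equation (5) is linear in $1/\zeta_i$. No logarithm or square root is needed. Store the piece containing each $z_i$, and find the piece of $\zeta_i$ by walking from it.

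By Lemma 2, a step moves up by at most one piece. All coordinates start in the lowest piece, so downward moves never outnumber upward moves. The amortized cost is therefore $O(1)$.

**Sparse matrices.** If each column of $G$ has at most $\Delta$ nonzero entries, a step of the algorithm of Theorem 1 can be done in $O(\Delta\log N)$ amortized operations.

Represent $w=z+\kappa u$ with a scalar $\kappa>0$, and store $Gz$ and $Gu$. The move to $y$ divides $\kappa$ by $1+\tau$. Every other change affects one coordinate of $z$ and $u$, hence at most $\Delta$ entries of $Gz$ and $Gu$.

For each $i$, the Perceptron condition $(Gz)_i+\kappa(Gu)_i<-\frac12$ either does not involve $\kappa$, or compares $\kappa$ with a threshold. A list and two heaps therefore detect it. A binary tree of partial sums handles the sampling, and a counter of violated indices handles (4). The expected total time is $\tilde O(\Delta U)$.

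## 4 Conclusion

The function $F$ can be minimized without solving any linear system. Up to logarithms, $N+\|v^*\|_1$ Perceptron-sized steps suffice. This gives a faster kernel separation algorithm for small margins, and nearly linear-time scaling of matrices with unit diagonal and least eigenvalue bounded away from zero.

Unlike the Newton method of [1], this algorithm is not polynomial in $\log(1/\rho)$. We also prove no unconditional matching lower bound. Appendix B shows, however, that a polynomial improvement on $\sqrt N/\rho$ for $\rho\ll N^{-1/2}$ would improve on accelerated coordinate descent for positive definite linear systems.

## Appendix A: Plain coordinate descent

Let $N$ be even, $u\ge2$ and $c=1-u^{-2}$. Let $G$ consist of $N/2$ diagonal blocks $\begin{pmatrix}1&-c\\-c&1\end{pmatrix}$. Then $v^*=u\mathbf 1$ and $\rho^2=1/(Nu^2)$. In particular $\|v^*\|_1=\sqrt N/\rho$, so the bound on $U$ is attained.

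Start from $v=\mathbf 1$ and minimize $F$ exactly along one coordinate at a time, in any order. If $j$ is the partner of $i$ in its block, the new value satisfies $v_i^2=cv_iv_j+1$, hence $v_i^2\le v_j^2+2$. Each update therefore raises the largest square in a block by at most $2$.

If (4) holds with $\beta=0$ and $\eta=\frac12$, the smaller coordinate of each block satisfies $(1-c)v_i^2\ge\frac12$. Every block thus needs at least $(u^2-2)/4$ updates. The total is
$$\Omega(Nu^2)=\Omega(\|v^*\|_2^2)=\Omega(1/\rho^2),$$
whereas Theorem 1 uses $\tilde O(Nu)$ steps.

## Appendix B: Linear systems reduce to separation

Let $H=CC^T$ be an $N\times N$ matrix with unit diagonal and least eigenvalue $\lambda>0$, where $C$ is square. Let $\|b\|_\infty=1$. Consider the $2N$ rows
$$\tfrac12\big(\pm C_i,\ \tfrac12\mp b_i\big).$$
They have norm at most one. A column of their Gram matrix is obtained from one column of $H$ in $O(N)$ operations.

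The vector $(C^{-1}b,1)$ has inner product $1/4$ with every row, and squared norm at most $2N/\lambda$. So the margin is at least $\sqrt{\lambda/(32N)}$.

A separator given as a combination of the rows has the form $(C^Tu,t)$, with $u$ and $t$ computable from the coefficients. It satisfies $|(Hu)_i-tb_i|<t/2$ for all $i$. Hence $t>0$ and $\|H(u/t)-b\|_\infty<\frac12$.

Repeating on the rescaled residual solves $Hu=b$ to residual $\varepsilon$ with $\lceil\log_2(1/\varepsilon)\rceil$ separations. Through this reduction, Theorem 1 recovers the $\tilde O(N/\sqrt\lambda)$ coordinate steps of [17], and any faster separation method in this range of margins would improve that bound.
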